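# Risk Bounds for Cross-Domain Mapping with Universal Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsupervised cross-domain mapping algorithm minimizes an integral probability metric (IPM) between its output distribution and the target distribution, and is judged by its squared distance from the target mapping. We ask whether one hypothesis class can fit every target distribution while the IPM alone bounds the risk between any two of its members.

For discriminators of Hölder smoothness $\alpha$ on the unit ball of $\mathbb R^M$, the best possible risk at discrepancy $\epsilon$ is of order $M^{\alpha/2}\epsilon$ when $\alpha<2$, and of order $M\epsilon^{2/\alpha}$ when $\alpha>2$. One class attains all of these bounds. Discriminators with bounded Hessians ($\alpha=2$) are critical. Any *two* distributions can be coupled with a risk that is linear in this IPM, by Rio's inequality. We show that *all* distributions can be coupled in this way if and only if $M=1$. Already in the plane, the optimal risk exceeds $\epsilon$ by a factor between $\log^{1/2-o(1)}(1/\epsilon)$ and $O(\log(1/\epsilon))$.

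## 1 Introduction

In unsupervised cross-domain mapping, the learner observes a source distribution $D_A$ and a target distribution $D_B=y\circ D_A$, and tries to recover $y$. Many mappings send $D_A$ to $D_B$, so any guarantee must come from the hypothesis class.

Galanti, Benaim and Wolf (2018) gave a risk bound for this problem. Its key step is the following inequality, stated here for mappings into the unit ball. If a discriminator $d\in\mathcal C$ has a Hessian of norm at most one, then

$$R_{D_A}[h,y]\le 2\rho_{\mathcal C}(h\circ D_A,D_B)+4\,\mathcal K(h,d;y).\tag{1}$$

Here $R_{D_A}$ is the squared $L_2$ distance, $\rho_{\mathcal C}$ is the IPM, and $\mathcal K$ measures how far $h-y$ is from $\nabla d\circ y$. Their final bound also contains the diameter of the set of hypotheses that fit $D_B$ well. They predict a trade-off: richer classes fit better, but have a larger diameter.

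We ask how much of this trade-off is unavoidable. Suppose that we may design the class freely, and require only that it fit every target distribution. *Can the risk between any two of its members be at most a constant times their discrepancy, as in Eq. 1 without $\mathcal K$?*

There is a reason to expect so. Rio (2009) on the line, and Bołbotowski and Bouchitté (2025) in every dimension, bounded the squared Wasserstein distance by a constant times the IPM of bounded-Hessian discriminators. Hence the inequality can be arranged for any two targets. The question is whether these pairwise choices can be made consistent. We show that they cannot, and we determine what is possible for all other Hölder classes of discriminators.

## 2 Contributions

1. Thm. 1 constructs a class that fits every target exactly, and in which the discrepancy alone bounds the risk, for all smoothness levels $\alpha$ at once.
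2. Thm. 2 shows that for every $\alpha\ne2$ this bound is optimal, jointly in the discrepancy and the dimension.
3. Thm. 3, our main result, answers the question above. For $\alpha=2$, a linear bound is possible if and only if $M=1$.
4. Sec. 6 derives finite-sample rates, and a trade-off that applies to every class, including networks of a fixed architecture.

The closest earlier work is that of Li and Anantharam (2019), which follows Kleinberg and Tardos (2002) and Charikar (2002). They couple all distributions on $\mathbb R^M$ so that every pair is nearly optimal for the cost $\|x-x'\|^q$. The best ratio is of order $M^{q/2}$ for $q<1$, and is infinite for $q\ge1$ and $M\ge2$. Their theorem yields our upper bound for $\alpha<1$, and our class uses their sequential Poisson sampling with a smoother kernel. Thm. 3 strengthens their impossibility result for $q=2$: it rules out a comparison even with the IPM, which can be much larger than the optimal quadratic cost.

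The proof of Thm. 2 combines the code quotients of Khot and Naor (2006) with moment matching. Logarithmic lower bounds are known for embedding the earth mover distance into $L_1$ (Naor and Schechtman, 2007; Gartland et al., 2026). These concern Lipschitz discriminators, for which our problem has no logarithmic loss.

The standard class that fits every target consists of the optimal transport maps. For a uniform source on a convex body, or a log-concave source, their risk is $O(\mathcal W_2^{2/3})$, and this exponent cannot be improved in general (OpenAI, 2026; Wang and Wang, 2026). The class of Thm. 1 has risk $O(\sqrt M\,\mathcal W_1)$ for every atomless source.

## 3 Background

### 3.1 Terminology and Notations

We use Euclidean norms for vectors and operator norms for derivatives. The distribution of $h(x)$ for $x\sim D$ is $h\circ D$, and $\mathcal W_p$ is the $p$-Wasserstein distance. A *coupling* of distributions $(\nu_v)$ is a family of random variables $X_v\sim\nu_v$ on one probability space. The constants in $\lesssim$ depend only on $\alpha$, and in particular not on $M$. The letters $c$ and $C$ denote positive absolute constants.

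### 3.2 Hölder IPMs

For $\alpha>0$, let $r=\lceil\alpha\rceil-1$. The class $\mathcal C_\alpha$ consists of the functions $d\in C^r(\mathbb R^M)$ such that, for all $x,x'$,

$$\|D^jd(x)\|\le1\quad(0\le j\le r),\qquad \|D^rd(x)-D^rd(x')\|\le\|x-x'\|^{\alpha-r}.$$

Its IPM is

$$\rho_\alpha(\mu,\nu):=\sup_{d\in\mathcal C_\alpha}\big\{\mathbb E_\mu[d]-\mathbb E_\nu[d]\big\}.$$

In particular, $\rho_1\le\mathcal W_1$. The class $\mathcal C_2$ imposes the Hessian constraint of Eq. 1, in the form of a $1$-Lipschitz gradient.

## 4 Problem Setup

Let $D_A$ be an atomless Borel distribution on a Euclidean space $\mathcal X_A$, and let $\mathcal X_B$ be the closed unit ball of $\mathbb R^M$. A hypothesis is a measurable mapping $h:\mathcal X_A\to\mathcal X_B$, and

$$R_{D_A}[h,y]:=\mathbb E_{x\sim D_A}\|h(x)-y(x)\|^2 .$$

A class $\mathcal H$ is *universal* if $\{h\circ D_A:h\in\mathcal H\}$ is weakly dense in the distributions on $\mathcal X_B$. The *ambiguity* of a class at discrepancy $\epsilon$ is

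$$\Delta_\alpha(\mathcal H,\epsilon):=\sup\big\{R_{D_A}[h,y]\;:\;h,y\in\mathcal H,\ \rho_\alpha(h\circ D_A,y\circ D_A)\le\epsilon\big\}.$$

This is the worst risk of a learner that reaches discrepancy $\epsilon$ when the target mapping belongs to $\mathcal H$. It is also a population version of the diameter term of Galanti et al., maximized over targets. Our question is whether some universal class satisfies $\Delta_2(\mathcal H,\epsilon)=O(\epsilon)$.

## 5 Risk Bounds for Universal Classes

### 5.1 Risk Bounds

Let $\psi_\alpha(0)=0$, let $\psi_\alpha(u)=1$ for $u\ge1$, and for $0<u<1$ let

$$\psi_\alpha(u)=\begin{cases}u&\alpha<2,\\ u\log(e/u)&\alpha=2,\\ u^{2/\alpha}&\alpha>2.\end{cases}$$

**Theorem 1 (Upper bound).** *There is a class $\mathcal H^*=\{h_\nu\}$, indexed by all distributions $\nu$ on $\mathcal X_B$, such that $h_\nu\circ D_A=\nu$ and, for all $\alpha>0$ and all $\mu,\nu$,*

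$$R_{D_A}[h_\mu,h_\nu]\lesssim\psi_\alpha\big(M^{\alpha/2}\rho_\alpha(\mu,\nu)\big).$$

**Theorem 2 (Lower bound).** *Let $\mathcal H$ be universal. For all $M\ge1$ and $\epsilon>0$,*

$$\Delta_\alpha(\mathcal H,\epsilon)\gtrsim\psi_\alpha(M^{\alpha/2}\epsilon)\quad(\alpha\ne2),\qquad \Delta_2(\mathcal H,\epsilon)\gtrsim\min(1,M\epsilon).$$

**Theorem 3 (Bounded Hessians).** *If $M=1$, some universal class satisfies $\Delta_2(\mathcal H,\epsilon)\le C\epsilon$ for all $\epsilon$. If $M\ge2$, every universal class satisfies*

$$\Delta_2(\mathcal H,\epsilon)\ge c\,\epsilon\sqrt{\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}}$$

*for all $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant.*

All proofs are in Appendix A.

### 5.2 Analyzing the Bounds

The hypothesis $h_\nu$ generates its output from coarse to fine, using its input as a random seed. Two hypotheses first disagree at resolution $2^{-k}$ with probability $O(2^{k\alpha}M^{\alpha/2}\rho_\alpha)$, and this costs $O(4^{-k})$. For $\alpha<2$ the coarsest resolution dominates, and for $\alpha>2$ a fine one does. At $\alpha=2$, logarithmically many resolutions contribute equally. Thm. 3 shows that no other design avoids an accumulation over resolutions.

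Two limitations should be noted. First, $\mathcal H^*$ depends on $D_A$, its members are only measurable, and a given semantic mapping need not belong to it. Its role is to show what the choice of a class can achieve. The lower bounds assume no regularity. Second, Thms. 1 and 3 do not determine the power of the logarithm at $\alpha=2$. For fixed $M\ge2$, they place it between $1/2$ and $1$.

## 6 Consequences of the Bounds

Within $\mathcal H^*$, the mapping can be learned at the rates that Fournier and Guillin (2015) obtained for the target distribution alone, in the loss $\mathcal W_2^2$.

**Corollary 4.** *Let $y\in\mathcal H^*$, and let $\hat\nu$ be the empirical distribution of $m\ge2$ independent samples from $y\circ D_A$. Up to a constant depending on $M$, the risk $\mathbb E\,R_{D_A}[h_{\hat\nu},y]$ is at most $m^{-1/2}$ for $M\le3$, $m^{-1/2}\log m$ for $M=4$, and $m^{-2/M}$ for $M\ge5$.*

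A fixed architecture fits its targets only approximately. The lower bounds survive this relaxation.

**Corollary 5.** *Let $M\ge2$ and $0<\epsilon\le\min(\epsilon_0,1/M)$. Let $\mathcal H$ be any class such that every distribution on $\mathcal X_B$ is within $\rho_2$-distance $\epsilon$ of $h\circ D_A$ for some $h\in\mathcal H$. Then*

$$\Delta_2(\mathcal H,3\epsilon)\ge\left(c\max\left\{M,\sqrt{\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}}\right\}-C\right)\epsilon .$$

Finally, Galanti et al. assess a generator $h_1$ by training a competitor $h_2$ to minimize the empirical version of $\rho(h_2\circ D_A,D_B)-\lambda R_{D_A}[h_1,h_2]$. When $h_1$ fits exactly, $h_2=h_1$ minimizes the population objective precisely when $R_{D_A}[h_1,h]\le\rho(h\circ D_A,D_B)/\lambda$ for all $h$ in the class. For $\alpha<2$, the largest $\lambda$ for which this can hold throughout a universal class is of order $M^{-\alpha/2}$. For $\alpha=2$ and $M\ge2$, there is no such positive $\lambda$.

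## 7 The Critical Case

We outline the proof of Thm. 3. Place two equal masses on three sites, and move them one at a time into the vacant site. After three moves the distribution is restored, but the masses have exchanged places. A coupling must return to its starting value around such a cycle. So if the resting mass is always isolated, the coupling must make a long jump somewhere, however gradually the moves are performed. Cycles of distributions are a familiar obstruction to simultaneous coupling. The difficulty here is to force jumps at many scales while paying for the discrepancy only once.

Our elementary move changes the masses at the corners of a parallelogram, with alternating signs. We replace it by pairs of alternative routes, each made of much smaller parallelograms, so that every pair forms a cycle that exchanges masses. To avoid the resting masses, the small parallelograms are tilted by about $1/n$. The forced jumps cost about $1/n$ times the discrepancy of the original move. The tilts have mean zero, so the total discrepancy grows only by a factor $1+O(1/n^2)$.

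We can therefore repeat the replacement about $n^2$ times and gain a factor of $n$. Recursive replacement of edges by pairs of routes is borrowed from metric embedding theory (Laakso, 2002; Newman and Rabinovich, 2003).

## 8 Conclusions

A class can fit every target distribution and still have its risk controlled by the discrepancy. We found the optimal form of this control for every Hölder smoothness other than two. For bounded-Hessian discriminators, the linear bound that holds for each pair of targets fails for every universal class in dimension at least two. The exact power of the resulting logarithm remains open.

## References

- K. Bołbotowski and G. Bouchitté. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. arXiv:2511.00232, 2025.
- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.
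- T. Galanti, S. Benaim and L. Wolf. Risk bounds for unsupervised cross-domain mapping with IPMs. arXiv:1807.08501, 2018.
- C. Gartland, M. Ostrovskii, Y. Rabani and R. Young. $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434, 2026.
- S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- T. Laakso. Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbb R^n$. *Bull. London Math. Soc.*, 2002.
- C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.
- A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.*, 2007.
- I. Newman and Y. Rabinovich. A lower bound on the distortion of embedding planar metrics into Euclidean space. *Discrete Comput. Geom.*, 2003.
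- OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.
- E. Rio. Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.*, 2009.
- S. Wang and X. Wang. One-third Hölder stability of optimal transport maps from log-concave sources. arXiv:2611.05534, 2026.

## Appendix A. Proofs of the Main Results

### A.1 Useful Lemmas

We use Thm. 3.1 of Bołbotowski and Bouchitté (2025): if $\mu,\nu$ have finite second moments and equal means, then $\mathcal W_2^2(\mu,\nu)\le4\sup_f\{\mathbb E_\mu f-\mathbb E_\nu f\}$, where $f$ ranges over the functions with a $1$-Lipschitz gradient. It is needed only for Cor. 5 and for the case $M=1$ of Thm. 3.

**Lemma 6.** *For distributions on $\mathcal X_B$, we have $\mathcal W_2^2\le C\rho_2$.*

*Proof.* Suppose that $f(0)=0$, $\|\nabla f(0)\|\le1$ and $\nabla f$ is $1$-Lipschitz. Multiplying $f$ by a fixed smooth radial cutoff that equals one on $\mathcal X_B$ gives an element of $C\cdot\mathcal C_2$. Hence $|\mathbb E_\mu f-\mathbb E_\nu f|\le C\rho_2(\mu,\nu)$. In particular, the difference $z$ of the means satisfies $\|z\|\le\min(2,C\rho_2(\mu,\nu))$.

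Let $\nu'$ be the translate of $\nu$ with the same mean as $\mu$. In the cited theorem for $(\mu,\nu')$ we may assume $f(0)=0$ and $\nabla f(0)=0$, and then $|\mathbb E_{\nu'}f-\mathbb E_\nu f|\le3\|z\|$. Therefore $\mathcal W_2^2(\mu,\nu)=\mathcal W_2^2(\mu,\nu')+\|z\|^2\le C\rho_2(\mu,\nu)$. ∎

The lower bounds are proved for finite families. Define

$$\Gamma_\alpha(\epsilon):=\sup_{(\nu_v)}\ \inf_{(X_v)}\ \max\big\{\mathbb E\|X_u-X_v\|^2:\rho_\alpha(\nu_u,\nu_v)\le\epsilon\big\},$$

where $(\nu_v)$ is a finite family of distributions on $\mathcal X_B$ and $(X_v)$ is a coupling of it.

**Lemma 7.** *(a) If $\mathcal H$ is universal, then $\Gamma_\alpha(\epsilon)\le\Delta_\alpha(\mathcal H,2\epsilon)$. (b) If $\mathcal H$ fits every distribution within $\rho_2$-distance $\epsilon$, then $\Gamma_2(\epsilon)\le3\Delta_2(\mathcal H,3\epsilon)+C\epsilon$.*

*Proof.* Fix a finite family $(\nu_v)$.

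(a) Choose $h_v^t\in\mathcal H$ with $h^t_v\circ D_A\to\nu_v$ weakly as $t\to\infty$. Since $\mathcal C_\alpha$ is bounded and equicontinuous, the convergence also holds in $\rho_\alpha$. If $\rho_\alpha(\nu_u,\nu_v)\le\epsilon$, then $R_{D_A}[h_u^t,h_v^t]\le\Delta_\alpha(\mathcal H,2\epsilon)$ for large $t$. By compactness, the joint laws of $(h^t_v(x))_v$ have a weak limit point, which is the required coupling.

(b) Choose $h_v$ with $\rho_2(h_v\circ D_A,\nu_v)\le\epsilon$. Draw $x\sim D_A$, and draw each $X_v$ given $h_v(x)$ from an optimal transport plan to $\nu_v$. By Lem. 6, $\mathbb E\|X_v-h_v(x)\|^2\le C\epsilon$. The triangle inequality gives the claim. ∎

**Lemma 8.** *There is a smooth probability density $\kappa$ supported on $[-1,1]^M$ such that $\|\partial_{v_1}\cdots\partial_{v_j}\kappa\|_{L_1}\le C_j$ for all unit vectors $v_1,\dots,v_j$, with $C_j$ depending only on $j$.*

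*Proof.* Take $\kappa(x)=\prod_i\phi(x_i)$, where $\phi(t)\propto\exp(-1/(1-t^2))$ on $(-1,1)$. By polarization, assume that all $v_i$ equal $v$. For $Z\sim\kappa$,

$$\frac{\partial_v^j\kappa(Z)}{\kappa(Z)}=\sum_{|a|=j}\frac{j!}{a!}\,v^a\prod_{i:a_i>0}\frac{\phi^{(a_i)}(Z_i)}{\phi(Z_i)} .$$

The factors in each product are independent, with mean zero and finite variance. Hence terms whose multi-indices have different supports are orthogonal. At most $2^j$ multi-indices share a support. The second moment is therefore at most a constant depending on $j$ times $\sum_{|a|=j}v^{2a}\le\|v\|^{2j}=1$. The Cauchy–Schwarz inequality finishes the proof. ∎

### A.2 Proofs of Thm. 1 and Cor. 4

**Smoothing.** Let $\sigma_k=2^{-k}/\sqrt M$ for $k\ge0$. Take independent $X\sim\nu$ and $Z_0,Z_1,\ldots\sim\kappa$, and set

$$Y_k=X+\sum_{j\ge k}\sigma_jZ_j,\qquad\text{so that}\qquad\|Y_k-X\|\le2^{1-k}.$$

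Let $p_k^\nu$ and $\kappa_k$ be the densities of $Y_k$ and $\sigma_kZ_k$. The sequence $(Y_k)$ is Markov in decreasing order of $k$, hence also in increasing order. Its forward transition densities are

$$q_k^\nu(z\mid z')=p_k^\nu(z)\,\kappa_{k-1}(z'-z)\big/p_{k-1}^\nu(z').$$

Fix $\mu,\nu$ and put $t_k=\|p_k^\mu-p_k^\nu\|_{L_1}$. Convolution is a contraction, so $t_{k-1}\le t_k\le2$.

For $|f|\le1$, Lem. 8 shows that $d(x)=\mathbb Ef(x+\sum_{j\ge k}\sigma_jZ_j)$ satisfies $\|D^id\|\le C_i\sigma_k^{-i}$ for all $i$. Moreover, $\sigma_k\le1$ and $\min(\sigma_k^{-r},\sigma_k^{-r-1}s)\le\sigma_k^{-\alpha}s^{\alpha-r}$ for $s\ge0$. Thus $\sigma_k^\alpha d$ lies in a multiple of $\mathcal C_\alpha$ that depends only on $\alpha$, and

$$t_k\lesssim\min\big(1,\;2^{k\alpha}M^{\alpha/2}\rho_\alpha(\mu,\nu)\big).\tag{2}$$

**Shared sampling.** We follow Li and Anantharam (2019). Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^M\times(0,\infty)^2$. For a density $q$, consider the points $(z,s,t)\in\Pi$ with $s\le q(z)$, and let $S(q,\Pi)$ be the $z$-coordinate of the one with the least $t$. Then $S(q,\Pi)\sim q$. The samples for $q$ and $q'$ agree if the first point under $\max(q,q')$ lies under $\min(q,q')$. Hence

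$$\mathbb P[S(q,\Pi)\ne S(q',\Pi)]\le\|q-q'\|_{L_1}.\tag{3}$$

Since $D_A$ is atomless, independent copies $\Pi_0,\Pi_1,\dots$ can be realized as measurable functions of $x\sim D_A$. Set

$$Y_0^\nu=S(p_0^\nu,\Pi_0),\qquad Y_k^\nu=S\big(q_k^\nu(\cdot\mid Y_{k-1}^\nu),\Pi_k\big).$$

This sequence has the law of $(Y_k)$. It therefore converges almost surely to a point $h_\nu(x)$ with law $\nu$, and $\|Y_k^\nu-h_\nu(x)\|\le2^{1-k}$. On the exceptional null set, let $h_\nu=0$.

**The risk.** Let $K$ be the first index with $Y_K^\mu\ne Y_K^\nu$. If there is none, then $h_\mu(x)=h_\nu(x)$. If $K=k$, then $\|h_\mu(x)-h_\nu(x)\|\le2^{3-k}$.

By Eq. 3, $\mathbb P[K=0]\le t_0$. For $k\ge1$, on the event $K\ge k$, the common value at step $k-1$ has a subprobability density bounded by $p_{k-1}^\mu$. Since $\Pi_k$ is independent of the past,

$$\begin{aligned}\mathbb P[K=k]&\le\iint p_{k-1}^\mu(z')\,\big|q_k^\mu(z\mid z')-q_k^\nu(z\mid z')\big|\,dz\,dz'\\&\le\iint\big|p_{k-1}^\mu q_k^\mu-p_{k-1}^\nu q_k^\nu\big|+\int\big|p_{k-1}^\mu-p_{k-1}^\nu\big|=t_k+t_{k-1}.\end{aligned}$$

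Here a transition density is defined arbitrarily where its denominator vanishes. Consequently,

$$R_{D_A}[h_\mu,h_\nu]\le128\sum_{k\ge0}4^{-k}t_k.\tag{4}$$

Splitting the sum where $2^{k\alpha}u$ reaches one gives $\sum_k4^{-k}\min(1,2^{k\alpha}u)\lesssim\psi_\alpha(u)$. Thm. 1 now follows from Eqs. 2 and 4. ∎

For Cor. 4, take $\nu=y\circ D_A$ and $\mu=\hat\nu$. The function $(\hat\nu-\nu)*\kappa_k$ is supported in the ball of radius two, and its $L_1$ norm is at least $t_k$. Its expected squared $L_2$ norm is at most $\|\kappa_k\|_{L_2}^2/m$. Hence $\mathbb E t_k\le C_M\min(1,\sqrt{2^{kM}/m})$, with $C_M$ depending only on $M$. Summing in Eq. 4 gives the three rates. ∎

### A.3 Proof of Thm. 2

**Moment matching.** Let $0<\sigma\le\sigma_*:=1/(2(r+1)\sqrt M)$. For $z\in\mathbb F_2^M$, let $\mu_z$ be the law of $\sigma(J_1,\dots,J_M)$, where the $J_i$ are independent and

$$\mathbb P[J_i=j]=2^{-r}\binom{r+1}{j}\qquad(0\le j\le r+1,\ \ j\equiv z_i\bmod 2).$$

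These distributions are supported in the ball of radius $1/2$. Write $|z|$ for the Hamming weight and $\mathbf e_i$ for the basis vectors of $\mathbb F_2^M$. By parity, the supports of $\mu_z$ and $\mu_{z'}$ are at squared distance at least $\sigma^2|z+z'|$.

For $d\in\mathcal C_\alpha$, the difference $\mathbb E_{\mu_z}d-\mathbb E_{\mu_{z+\mathbf e_i}}d$ is $\pm2^{-r}$ times an average of finite differences of $d$, of order $r+1$ and step $\sigma$. Each such difference is at most $\sigma^r\sigma^{\alpha-r}$ in absolute value. Thus $\rho_\alpha(\mu_z,\mu_{z+\mathbf e_i})\le\sigma^\alpha$.

**The code.** By the binary entropy bound, at most $2^{0.3M}$ words have weight at most $M/20$. Choosing basis vectors greedily therefore gives a subspace $V\subset\mathbb F_2^M$ of dimension $\lceil M/2\rceil$ whose nonzero words all have weight greater than $M/20$. Let $G=V^\perp$, so $|G|\le2^{M/2}$. Fix a unit vector $o$ and $\theta\in(0,1]$, and define

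$$\nu_z=(1-\theta)\delta_o+\frac\theta{|G|}\sum_{g\in G}\mu_{z+g}.$$

This family is indexed by the cosets of $G$, and $\rho_\alpha(\nu_z,\nu_{z+\mathbf e_i})\le\theta\sigma^\alpha$.

For any coupling of the family, $z\mapsto X_z$ is a $G$-periodic function with values in a Hilbert space. Its Fourier coefficients $\hat X(s)$ vanish outside $V$. As in Khot and Naor (2006), for independent uniform $z,z',i$,

$$\mathbb E\|X_z-X_{z+\mathbf e_i}\|^2=\sum_{s\in V}\frac{4|s|}M\|\hat X(s)\|_{L_2}^2\ge\frac15\sum_{s\ne0}\|\hat X(s)\|^2_{L_2}=\frac1{10}\mathbb E\|X_z-X_{z'}\|^2 .$$

With probability at least $1-2^{-0.2M}>1/8$, the cosets of $z$ and $z'$ are at Hamming distance greater than $M/20$. In that case, whenever $X_z\ne o$,

$$\|X_z-X_{z'}\|^2\ge\min(1/4,\ \sigma^2M/20)=\sigma^2M/20 .$$

The event $X_z\ne o$ has probability $\theta$. Hence

$$\Gamma_\alpha(\theta\sigma^\alpha)\ge\theta\sigma^2M/1600 .$$

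For $\alpha\le2$, take $\sigma=\sigma_*$ and $\theta=\min(1,\epsilon\sigma_*^{-\alpha})$. For $\alpha>2$, take $\theta=1$ and $\sigma=\min(\sigma_*,\epsilon^{1/\alpha})$. We obtain

$$\Gamma_\alpha(\epsilon)\gtrsim\begin{cases}\min(1,M^{\alpha/2}\epsilon)&\alpha\le2,\\ \min(1,M\epsilon^{2/\alpha})&\alpha>2.\end{cases}\tag{5}$$

Lem. 7(a), applied at $\epsilon/2$, completes the proof. ∎

### A.4 Proofs of Thm. 3 and Cor. 5

For $M=1$, let $U(x)$ be uniform on $(0,1)$ under $D_A$, and let $h_\nu$ be the quantile function of $\nu$ composed with $U$. Then $R_{D_A}[h_\mu,h_\nu]=\mathcal W_2^2(\mu,\nu)$, and Lem. 6 applies.

For $M\ge2$, we work in a coordinate plane. Write $\|\tau\|_*=\sup_{d\in\mathcal C_2}\int d(x)\,\tau(dx)$ for a signed measure $\tau$. We build a directed graph whose vertices are labelled by distributions. The *length* of an edge is the $\rho_2$-distance between its labels. A *route* is a directed path from the initial vertex to the final vertex. A *random route* tosses an independent fair coin at each fork.

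#### Bars and moves

Let $n$ be a positive multiple of $15$, and put

$$N=n^3,\qquad H_k=\tfrac12N^{-k},\qquad\ell_k=H_k/n^2 .$$

A *$k$-bar* of slope $a\in[-2,2]$ is a parallelogram

$$B=\{p+s(\ell_k,a\ell_k)+t(0,H_k):s,t\in[0,1]\}\subset\mathcal X_B,\qquad p_1\in\ell_k\mathbb Z .$$

Let $\partial B$ be the signed measure with mass $(-1)^{s+t}$ at the corner $(s,t)\in\{0,1\}^2$. Since discriminators have $1$-Lipschitz gradients,

$$\|\partial B\|_*\le\sqrt5\,\ell_kH_k.\tag{6}$$

A *$k$-move* with bar $B$ and weight $W>0$ is an edge from a label $\mu$ to the label $\mu+W\partial B$, subject to two conditions:

- Both labels are finitely supported distributions on $\mathcal X_B\cap(\ell_k\mathbb Z\times\mathbb R)$.
- Both labels give mass at least $W$ to each corner of $B$.

The *load* of the move is $W\ell_kH_k$.

For a finitely supported positive measure $\tau$ on $B$, let $\bar\tau$ be obtained by splitting each atom among the corners of $B$, preserving its mass and barycenter. To *borrow* $\tau$ is to add $\tau-\bar\tau$ to the current label, and to *return* it is to subtract this measure. Since $B$ has diameter at most $2H_k$, Taylor's formula gives

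$$\|\tau-\bar\tau\|_*\le2H_k^2\,\tau(B).\tag{7}$$

#### Refining a move

Consider a $k$-move whose slope satisfies $|a|\le1$. Let $b=\ell_k/5$ and $g=H_{k+1}=\ell_k/n$. Introduce the grid points

$$[i,j]=p+(ib,\ aib+jg)\qquad(0\le i\le5,\ 0\le j\le N),$$

and the signed measures

$$s_{i,j}=\delta_{[i,j+1]}-\delta_{[i,j]},\qquad U_i=\sum_{j<N}s_{i,j}=\delta_{[i,N]}-\delta_{[i,0]} .$$

Thus $\partial B=U_5-U_0$.

The *strip* from $(i,j)$ to $(i+1,j')$ is the parallelogram with corners $[i,j]$, $[i,j+1]$, $[i+1,j']$ and $[i+1,j'+1]$. If $|j'-j|\le2$, it splits into $N/5$ consecutive $(k+1)$-bars of slope $a+5(j'-j)/n$. Their measures $\partial B'$ sum to $s_{i+1,j'}-s_{i,j}$.

We use four families, each with $J=N^2/5$ bars:

- For $q\in\{0,1,2\}$, the family $F_q$ consists of the bars of the strips from $(1,3t+q')$ to $(2,3t+q)$, where $0\le t<N/3$ and $q'\in\{0,1,2\}$.
- The family $F_*$ consists of the bars of the strips from $(3,j)$ to $(4,j)$, where $0\le j<N$.

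They satisfy

$$\frac13\sum_{B'\in F_q}\partial B'=\sum_ts_{2,3t+q}-\frac{U_1}3,\qquad\frac13\sum_{B'\in F_*}\partial B'=\frac{U_4-U_3}3.\tag{8}$$

Let $w=W/n^7$ and $W'=w/(3n^{10})$. A *stage* with family $F$ is the following path.

1. Borrow the measure $\tau_F$ that has mass $2W'$ at each corner of each bar of $F$, counted with multiplicity.
2. Perform $n^{10}$ rounds. In each round, add $W'\partial B'$ for every $B'\in F$, one edge at a time.
3. Return $\tau_F$.

The net effect of a stage is to add $w$ times the corresponding measure in Eq. 8.

A *diamond* consists of two branches with common endpoints.

- The upper branch has the stages $F_1,F_0,F_2$, in this order, followed by a *correction* edge that adds $w(\partial B/5-U_2+U_1)$.
- The lower branch has three stages $F_*$, followed by a correction edge that adds $w(\partial B/5-U_4+U_3)$.

By Eq. 8, both branches add $w\,\partial B/5$.

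Let $P_q=\{[2,3t+q]:0\le t<N/3\}$, and let $\tau_0$ have mass $w$ at each point of

$$P_0\cup P_1\cup\{[1,N],[3,N],[4,0]\}.$$

The *refinement* of the move borrows $\tau_0$, passes through $5n^7$ diamonds in series, and returns $\tau_0$. Its net effect is to add $W\partial B$, so it can replace the original edge. We call the borrowing, returning and correction edges *auxiliary*. We also write

$$T=\{x:p_1+b\le x_1\le p_1+4b\}.$$

**Lemma 9.** *The refinement has the following properties.*

*(a) All labels are distributions supported in $\operatorname{supp}\mu\cup B$, and all non-auxiliary edges are $(k+1)$-moves whose bars lie in $B$.*

*(b) Every route has at most $n^{24}$ edges. Its moves have equal loads, which sum to $W\ell_kH_k$.*

*(c) On every route, the auxiliary edges have total length at most $CW\ell_kH_k/n^2$.*

*(d) The slope of a uniformly chosen move on a random route has mean $a$, and differs from $a$ by at most $10/n$.*

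*Proof.* (a) Every edge adds a measure of total mass zero supported in $B$. Outside $T$, each label equals $\mu+\theta W\partial B$ for some $\theta\in[0,1]$, minus the mass borrowed from the corners. The borrowed mass is at most $wN+8JW'\le W$, so the labels are nonnegative there.

Inside $T$, the label at the start of each diamond is $\tau_0$. The stage $F_1$ transfers the masses on $P_1$ to $P_2$. The stage $F_0$ transfers those on $P_0$ to $P_1$. The stage $F_2$ transfers those on $P_2$ to the points $[2,3t+3]$. Each of these stages also transfers $w/3$ from $[1,N]$ to $[1,0]$. Each stage $F_*$ transfers $w/3$ from $[3,N]$ to $[3,0]$, and $w/3$ from $[4,0]$ to $[4,N]$. The corrections restore $\tau_0$. Hence all labels between stages are nonnegative.

Between rounds, the label on $T$ is $\tau_F$ plus a convex combination of the labels before and after the stage. During a round, a point that is a corner of $j$ bars loses at most $jW'$, while $\tau_F$ gives it $2jW'$. So it keeps mass at least $W'$. Finally, all atoms lie on $\ell_{k+1}\mathbb Z\times\mathbb R$, because $b\in\ell_{k+1}\mathbb Z$.

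(b) A route has $5n^7\cdot3\cdot n^{10}\cdot J=3n^{23}$ moves and $35n^7+2$ auxiliary edges. Each move has load $W'\ell_{k+1}H_{k+1}=W\ell_kH_k/(3n^{23})$.

(c) By Eq. 7, borrowing or returning $\tau_0$ has length at most $2H_k^2wN=2W\ell_k^2$. For $\tau_F$, the length is at most $16H_k^2JW'\le2w\ell_k^2$. A correction is the sum of two signed measures, on the top and bottom sides of $B$. Each of these annihilates affine functions, has total variation at most $3w$, and has support of diameter at most $\sqrt2\,\ell_k$. Hence a correction has length at most $6w\ell_k^2$. The total along a route is at most $CW\ell_k^2=CW\ell_kH_k/n^2$.

(d) On a lower branch the slope is $a$. On an upper branch it is $a+5(q-q')/n$, with $q,q'$ independent and uniform on $\{0,1,2\}$. ∎

#### The graph

Start with the $0$-move with $p=0$, $a=0$ and $W=1/8$, whose initial label is uniform on the four corners. Its load is $\Lambda=1/(32n^2)$. Let $L=\lfloor n^2/200\rfloor\ge n^2/400$. For $k=0,\dots,L-1$, refine every $k$-move whose slope lies in $[-1,1]$.

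For a move $\mathsf m$ that occurs in this process, let $\pi(\mathsf m)$ be the probability that a random route passes through it or through its replacement. Define $\pi(e)$ for an edge $e$ in the same way.

Choose successive moves at random as in Lem. 9(d), stopping at an unrefined move. This process visits $\mathsf m$ with probability $\pi(\mathsf m)\operatorname{load}(\mathsf m)/\Lambda$. Its slopes form a martingale that starts at zero and has increments bounded by $10/n$. By Kolmogorov's inequality, it leaves $[-1,1]$ with probability at most $100L/n^2\le1/2$. Thus, for every $k<L$,

$$\sum_{\text{refined }k\text{-moves }\mathsf m}\pi(\mathsf m)\operatorname{load}(\mathsf m)\ge\Lambda/2.\tag{9}$$

On each route, the loads of the unrefined moves sum to $\Lambda$. For each $k$, the loads of the refined $k$-moves sum to at most $\Lambda$. By Eq. 6 and Lem. 9, every route has length at most $\sqrt5\Lambda+CL\Lambda/n^2\le C\Lambda$, and has at most $n^{24L}$ edges.

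Now assume that $0<\epsilon\le n^{-n^2}$, which implies $n^{24L}\le\Lambda/\epsilon$. Subdivide each edge of length $s$ into $\max(1,\lceil s/\epsilon\rceil)$ equal edges by interpolating its labels linearly. In this final graph, every edge has length at most $\epsilon$, and

$$\sum_e\pi(e)\le C\Lambda/\epsilon.\tag{10}$$

#### Forced jumps

Fix any coupling $(X_v)$ of the labels of the final graph. For an edge $e=uv$, let $\xi_e=\|X_u-X_v\|$.

**Lemma 10.** *Consider a diamond in the refinement of a $k$-move, with $w$ and $g$ as above. In the final graph, choose any path through its upper branch and any path through its lower branch. With probability at least $wN/4$, some edge $e$ of the resulting cycle has $\xi_e\ge g/3$.*

*Proof.* Let $E$ be the event that there is no such edge. Say that a set $A$ is *isolated* along a path if all labels of the path are supported in $A\cup\{x:\operatorname{dist}(x,A)\ge g/3\}$. On $E$, the indicator of $X_v\in A$ is constant along any part of the cycle on which $A$ is isolated.

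By Lem. 9(a), later refinements create new atoms only inside the bars being refined. Subdivision uses only the atoms of the two endpoint labels. Hence, throughout a stage with family $F$, the labels are supported on the lines $\ell_k\mathbb Z\times\mathbb R$, the grid points $[i,j]$, and the bars of $F$. Along a correction, they are supported on the lines and the grid points. In particular, $T$ is isolated along the whole cycle, since its distance from the lines is $b\ge g$.

Each point $[2,j]$ is at distance at least $g$ from the lines, from the other grid points, and from the bars of $F_*$. A strip of $F_q$ lies between two parallel lines through $[2,3t+q]$ and $[2,3t+q+1]$, whose slope is at most two in absolute value. If $j\equiv q+2\pmod3$, then $[2,j]$ is at vertical distance at least $g$ from this band, and so at distance at least $g/\sqrt5>g/3$. Therefore:

- $P_0$ is isolated along the stage $F_1$.
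- $P_2$ is isolated along the stage $F_0$.
- $P_1$ is isolated along the rest of the cycle.

Let $v_0$ be the start of the diamond, and let $v_1$ and $v_2$ be the ends of the stages $F_1$ and $F_0$. Suppose that $E$ holds and $X_{v_0}\in P_1$. The third statement gives $X_{v_2}\in P_1$. The first two then give $X_{v_1}\notin P_0$ and $X_{v_1}\notin P_2$. Also $X_{v_1}\in T$.

The label of $v_1$ gives mass exactly $3w$ to $T\setminus(P_0\cup P_2)$. Hence $\mathbb P[E,\ X_{v_0}\in P_1]\le3w$. Since $\mathbb P[X_{v_0}\in P_1]=wN/3$, we conclude that $\mathbb P[E^c]\ge wN/3-3w\ge wN/4$. ∎

#### Summing over scales

Let $\mathsf m$ be a refined $k$-move. In Lem. 10, choose the two paths at random. An edge $e$ of the diamond then belongs to the cycle with probability $2\pi(e)/\pi(\mathsf m)$. Apply the union bound and sum over the $5n^7$ diamonds. Since $Ng^2=\ell_kH_k/n$,

$$g^2\sum_{e\text{ inside }\mathsf m}\pi(e)\,\mathbb P[\xi_e\ge g/3]\ge\frac58\,\pi(\mathsf m)\,WNg^2=\frac{5}{8n}\,\pi(\mathsf m)\operatorname{load}(\mathsf m).$$

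Distinct $k$-moves are replaced by edge-disjoint subgraphs. By Eq. 9, for every $k<L$,

$$H_{k+1}^2\sum_e\pi(e)\,\mathbb P[\xi_e\ge H_{k+1}/3]\ge\frac{5\Lambda}{16n}.$$

The heights decrease geometrically, so $\sum_kH_{k+1}^2\mathbf 1\{\xi\ge H_{k+1}/3\}\le18\xi^2$ for every $\xi\ge0$. Summing over $k<L$ gives

$$\sum_e\pi(e)\,\mathbb E\xi_e^2\ge\frac{5L\Lambda}{288\,n}\ge cn\Lambda .$$

By Eq. 10, some edge has $\mathbb E\xi_e^2\ge cn\epsilon$. The coupling was arbitrary, so $\Gamma_2(\epsilon)\ge cn\epsilon$.

For $\epsilon\le\epsilon_0:=15^{-225}$, take $n$ to be the largest multiple of $15$ with $n^{n^2}\le1/\epsilon$. Then

$$\Gamma_2(\epsilon)\ge c\,\epsilon\sqrt{\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}}.\tag{11}$$

Thm. 3 follows from Eq. 11 and Lem. 7(a), applied at $\epsilon/2$. Cor. 5 follows from Eqs. 5 and 11 and Lem. 7(b). ∎
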